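# Short Proofs for Fraction Function Minimization in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the theory of the fraction function penalty due to Li, Zhang, Cui, and Peng. First, we reprove their main equivalence theorem: for all large values of the parameter, fraction function minimization solves $\ell_0$ minimization. The proof is one concavity inequality and uses neither vertices nor linear independence. Second, we show that their claimed equivalence of the regularized and constrained problems is false as printed, and we prove a substitute. Finally, we derive their closed-form thresholding representation from one algebraic identity.**

## I. Introduction

Let $A$ be a real $m\times n$ matrix of rank $m<n$, and let $b\neq0$. Sparse recovery asks for a solution of $Ax=b$ with as few nonzero entries as possible:

$$(P_0)\quad \min_{x\in\mathbb R^n}\|x\|_0\quad\text{s.t. }Ax=b.\tag{1}$$

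Since this problem is NP-hard, the count $\|x\|_0$ is often replaced by a continuous penalty. One choice, which comes from image restoration [5], is the fraction function penalty

$$P_a(x)=\sum_{i=1}^n p_a(x_i),\qquad p_a(t)=\frac{a|t|}{1+a|t|},\qquad a>0.$$

It gives the constrained problem

$$(FP_a)\quad \min_{x\in\mathbb R^n}P_a(x)\quad\text{s.t. }Ax=b\tag{2}$$

and, for $\lambda>0$, the regularization problem

$$(FP_a^\lambda)\quad \min_{x\in\mathbb R^n}C_\lambda(x),\qquad C_\lambda(x)=\|Ax-b\|_2^2+\lambda P_a(x).\tag{3}$$

Li *et al.* [7, Theorem 2] proved that every optimal solution to $(FP_a)$ solves $(P_0)$ once $a$ is large. This result justifies the penalty, and we take it as the main theorem of [7]. All numbering refers to the journal version.

Results of this type go back at least to Bradley, Mangasarian, and Rosen [1]. Rinaldi, Schoen, and Sciandrone [9] treated concave approximations over polyhedra. Fung and Mangasarian [3] and Peng, Yue, and Li [8] treated the $\ell_p$ penalty, and Woodworth and Chartrand [10] treated penalties induced by shrinkage maps. These arguments, like that of [7], begin by locating the minimizers at vertices of a polyhedron or at solutions supported on independent columns. They then compare the penalty with $\|\cdot\|_0$ on that finite set.

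Our proof keeps the classical ingredients of concavity and finiteness but omits the first step, which is the longer one. The minimizers need not be located: it is enough to test one *arbitrary* solution from each sign pattern.

We also treat the two other principal statements of [7]. Its Theorem 3 asserts that, under a condition on $\lambda$, optimal solutions to $(FP_a^\lambda)$ solve $(FP_a)$. We give a counterexample, and we show that the condition is never satisfied once two missing squares are restored.

Its Theorem 4 is a thresholding representation in the style of Xu *et al.* [11]. Zhang and Xin [12] obtained it earlier for the transformed $\ell_1$ penalty, a rescaling of $P_a$. The proofs in [7] and [12] order the three roots of a cubic and work through nested cases governed by three thresholds. For general penalties, the threshold can be expressed as an infimum [6], and the nonzero minimizer can be identified from the concave and convex parts of the objective [4]. For the fraction function, we find that a single identity does both.

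Section II fixes the notation. Section III proves the main theorem. Section IV examines the relation between $(FP_a)$ and $(FP_a^\lambda)$, and Section V proves the thresholding representation. Section VI concludes. The lemmas, none of which is used for the main theorem, are proved in the Appendix.

## II. Preliminaries and the Properties of the Fraction Function

We call $x$ *feasible* if $Ax=b$. Fix an optimal solution $x^0$ to $(P_0)$ and put $s=\|x^0\|_0\geq1$. The *sign pattern* of $x$ is the vector $(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_n)\in\{-1,0,1\}^n$.

The formula $p_a(t)=1-1/(1+a|t|)$ shows that $0\le p_a<1$ and that $p_a$ is strictly concave on each of $(-\infty,0]$ and $[0,\infty)$. Hence $P_a$ is concave on the vectors with any given sign pattern. The same formula gives

$$\lim_{a\to\infty}P_a(x)=\|x\|_0\qquad(x\in\mathbb R^n).\tag{4}$$

## III. Equivalence of the Minimization Problems $(FP_a)$ and $(P_0)$

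*Theorem 1 ([7, Theorems 1 and 2]):* There is $a^*>0$, depending only on $A$ and $b$, such that for all $a>a^*$ every optimal solution to $(FP_a)$ solves $(P_0)$.

*Proof:* Among the feasible vectors with more than $s$ nonzero entries, choose one for each sign pattern that occurs. Only finitely many vectors are chosen. So by (4) there is $a^*>0$ such that $P_a(y)>P_a(x^0)$ for every chosen $y$ and every $a>a^*$.

Let $a>a^*$, let $x$ be optimal for $(FP_a)$, and suppose that $\|x\|_0>s$. Let $y$ be the chosen vector with the sign pattern of $x$. For small $\varepsilon>0$, the feasible vector $z=x+\varepsilon(x-y)$ has this sign pattern too. Optimality of $x$ gives $P_a(z)\ge P_a(x)$ and $P_a(y)>P_a(x^0)\ge P_a(x)$. Since $x=(z+\varepsilon y)/(1+\varepsilon)$, concavity yields

$$P_a(x)\ \ge\ \frac{P_a(z)+\varepsilon P_a(y)}{1+\varepsilon}\ >\ P_a(x),\tag{5}$$

a contradiction. ∎

The proof applies unchanged to any penalty $\sum_i\rho_a(|x_i|)$ such that $\rho_a(0)=0$, $\rho_a$ is concave on $(0,\infty)$, and $\rho_a(t)\to1$ for each $t>0$. The choice $\rho_a(t)=t^{1/a}$, $a>1$, gives the $\ell_p$ equivalence theorem of [8]. The choice $\rho_a(t)=\min\{at,1\}$ is also allowed, although its minimizers need not be supported on independent columns (take $A=(1,1)$, $b=a=1$, and $x=(1/2,1/2)^T$).

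Theorem 1 is the full statement of [7]. The proof given there also produces a particular value of $a^*$. For completeness we recover that value and show that minimizers exist, using the classical support reduction (compare [7, Lemma 3] and [13, Theorem 2.4]).

*Lemma 1:* If the columns of $A$ indexed by $\operatorname{supp}(x)$ are linearly dependent, then some $x'$ satisfies $Ax'=Ax$, $\|x'\|_0<\|x\|_0$, and $P_a(x')<P_a(x)$.

*Proof:* See the Appendix.

Let $E$ be the set of feasible vectors supported on independent columns. It is finite, since each member is determined by its support. Let $r$ be the least absolute value of a nonzero entry of a member of $E$.

*Corollary 1:* Problem $(FP_a)$ has an optimal solution for every $a>0$. If $a\ge s/r$, every optimal solution solves $(P_0)$.

*Proof:* By repeated use of Lemma 1, each feasible vector outside $E$ has a larger penalty than some member of $E$. Thus optimal solutions exist and lie in $E$. If $x\in E$, $\|x\|_0>s$, and $ar\ge s$, then $P_a(x)\ge(s+1)p_a(r)\ge s>P_a(x^0)$, so $x$ is not optimal. ∎

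The journal version of [7] defines $r$ using all feasible vectors with at most $m$ nonzero entries. That set contains $E$, so its minimum, when it exists, is at most our $r$. Corollary 1 therefore covers the constant obtained there.

## IV. Relation Between the Minimization Problems $(FP_a)$ and $(FP_a^\lambda)$

Put $\beta=\|b\|_2^2$ and $\gamma=\|A^Tb\|_\infty>0$. Let $\sigma_{\min}$ be the least singular value among the submatrices of $A$ with full column rank. Theorem 3 of [7] states that optimal solutions to $(FP_a^\lambda)$ solve $(FP_a)$ provided that

$$\beta<\lambda<\beta+\frac{\gamma+\sqrt{\gamma+2a\beta\gamma}}{a}\tag{6}$$

and

$$\frac{4m\|A\|_2^4}{\lambda a^2}\left(\frac{\lambda}{\lambda-\beta}\right)^4<\sigma_{\min}.\tag{7}$$

This conflicts with the familiar inexactness of quadratic penalties (see [2, Example 3.1] for a related failure).

*Lemma 2:* For all $a,\lambda>0$, no optimal solution to $(FP_a^\lambda)$ is feasible.

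*Proof:* See the Appendix.

For a counterexample, take

$$A=(1,0),\qquad b=\frac1{100},\qquad a=200,\qquad\lambda=\frac1{2000}.$$

Then $\beta<\lambda=\sqrt\gamma/a$, so (6) holds, and (7) reads $125/256<1$. An optimal solution to $(FP_a^\lambda)$ exists, because we may set $x_2=0$ and the objective is coercive in $x_1$. By Lemma 2, it solves neither $(FP_a)$ nor $(P_0)$. Since $a>s/r=100$, this refutes both Theorem 3 and Corollary 2 of [7].

Inequalities (31) and (36) of [7] suggest that the first term under the root in (6) was meant to be $\gamma^2$, and the right side of (7) to be $\sigma_{\min}^2$. With these changes the statement is true, but vacuous. The amended (6) gives $a(\lambda-\beta)^2<2\gamma\lambda$, and we have $\gamma^2\le\|A\|_2^2\beta<\|A\|_2^2\lambda$. The left side of (7) therefore exceeds

$$\frac{m\|A\|_2^4\lambda}{\gamma^2}>m\|A\|_2^2\ge\sigma_{\min}^2,$$

so the amended (7) fails.

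What the regularization problem does recover is a support from which an exact solution can be computed.

*Theorem 2:* Fix $a>0$. Problem $(FP_a^\lambda)$ has an optimal solution for every $\lambda>0$. Moreover, there is $\lambda^*>0$ with the following property. If $\lambda<\lambda^*$ and $x$ is optimal for $(FP_a^\lambda)$, then exactly one feasible $y$ has $\operatorname{supp}(y)\subseteq\operatorname{supp}(x)$, and this $y$ solves $(FP_a)$. If $a>a^*$, it also solves $(P_0)$.

*Proof:* By Lemma 1, the minimization of $C_\lambda$ may be restricted to the finitely many coordinate subspaces on which $A$ is injective, and every optimal solution lies in one of them. On each of them $C_\lambda$ is continuous and coercive. This proves existence and shows that there is at most one $y$.

The required property of $x$ depends only on its support. If no $\lambda^*$ existed, there would be $\lambda_k\to0$ and corresponding optimal solutions $x^k$ with a common support $S$ for which the property fails. For every feasible $z$,

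$$\|Ax^k-b\|_2^2+\lambda_kP_a(x^k)\le\lambda_kP_a(z).$$

Hence $Ax^k\to b$ and $P_a(x^k)\le P_a(z)$. As $A$ is injective on the vectors supported in $S$, the sequence $x^k$ converges to a feasible $y$ supported in $S$. By continuity, $P_a(y)\le P_a(z)$ for every feasible $z$. This contradicts the choice of $S$. The last assertion follows from Theorem 1. ∎

## V. Thresholding Representation for the Regularization Problem $(FP_a^\lambda)$

For $\theta>0$, define the threshold

$$t_\theta=\begin{cases}\theta a/2,&\theta a^2\le1,\\[2pt] \sqrt\theta-1/(2a),&\theta a^2>1.\end{cases}$$

Set $T_\theta(z)=0$ for $|z|\le t_\theta$. For $|z|>t_\theta$, set

$$T_\theta(z)=\frac{\operatorname{sgn}z}{a}\left[\frac{1+a|z|}{3}\left(1+2\cos\frac{\phi-\pi}{3}\right)-1\right],\tag{8}$$

where

$$\phi=\arccos\left(\frac{27\theta a^2}{4(1+a|z|)^3}-1\right).$$

This is the thresholding function of [7]. The absolute value in (8) appears in the arXiv version and is missing from the journal version.

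*Lemma 3:* The number $T_\theta(z)$ is well defined and minimizes $f(y)=(y-z)^2+\theta p_a(y)$ over $\mathbb R$. If $|z|\ne t_\theta$, it is the only minimizer.

*Proof:* See the Appendix.

Write $B_\mu(x)=x+\mu A^T(b-Ax)$, and let $e_i$ be the $i$th standard basis vector. The hypothesis on $\mu$ below holds in particular for $0<\mu<\|A\|_2^{-2}$, the range considered in [7].

*Theorem 3 ([7, Theorem 4]):* Let $x^*$ be optimal for $(FP_a^\lambda)$, and let $\mu>0$ satisfy $\mu\|Ae_i\|_2^2<1$ for all $i$. Then

$$x_i^*=T_{\lambda\mu}\big((B_\mu(x^*))_i\big),\qquad i=1,\dots,n.\tag{9}$$

*Proof:* Fix $i$, and take $z=(B_\mu(x^*))_i$ and $\theta=\lambda\mu$ in Lemma 3. For $d\ne0$, expanding the squares gives

$$f(x_i^*+d)-f(x_i^*)=\mu\big[C_\lambda(x^*+de_i)-C_\lambda(x^*)\big]+\big(1-\mu\|Ae_i\|_2^2\big)d^2>0.$$

Thus $x_i^*$ is the only minimizer of $f$. Since $T_\theta(z)$ is a minimizer, the two are equal. ∎

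When $\theta a^2>1$ and $|z|=t_\theta$, the function $f$ has two minimizers, a case not addressed in [7]. The strict inequality above shows that it cannot arise in (9).

## VI. Conclusion

The equivalence of $(FP_a)$ and $(P_0)$ follows from concavity on each sign pattern and pointwise convergence of the penalty, with no description of the minimizers. The thresholding representation follows from one identity and the variation of a single coordinate. Optimal solutions to $(FP_a^\lambda)$ never solve $(FP_a)$, but for small $\lambda$ solving $Ax=b$ on their support does. The convergence of the thresholding iteration [7, Theorem 5] is not considered here.

## Appendix

### Proofs of the Lemmas

*Proof of Lemma 1:* Put $S=\operatorname{supp}(x)$, and choose $h\ne0$ supported in $S$ with $Ah=0$. Replacing $h$ by $-h$ if necessary, we may assume that

$$D=\sum_{i\in S}p_a'(x_i)h_i\le0.$$

Since $p_a'(x_i)$ has the sign of $x_i$, some $i$ has $x_ih_i<0$. Hence there is a first $t>0$ at which an entry of $x+th$ indexed by $S$ vanishes. Put $x'=x+th$. Then $Ax'=Ax$ and $\|x'\|_0<\|x\|_0$. No entry has crossed zero, so strict concavity gives $P_a(x')<P_a(x)+tD\le P_a(x)$. ∎

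*Proof of Lemma 2:* If $Ax=b$, then $x\neq0$ and $C_\lambda(tx)=(t-1)^2\|b\|_2^2+\lambda P_a(tx)$. The derivative at $t=1$ is $\lambda\sum_i a|x_i|/(1+a|x_i|)^2>0$, so $x$ is not optimal. ∎

*Proof of Lemma 3:* By symmetry, assume $z\ge0$. Then $f(y)>f(0)$ for $y<0$, so only $y\ge0$ matters. Put

$$u=1+ay\ge1,\qquad w=1+az,\qquad c=\theta a^2,$$

so that $a^2f(y)=F(u):=(u-w)^2+c-c/u$. Let $H(v)=v+c/(2v^2)$. For all $u,v>0$,

$$F(u)-F(v)=(u-v)^2\left(1-\frac{c}{uv^2}\right)+2(u-v)\big(H(v)-w\big).\tag{10}$$

To check this, expand the square and use

$$\frac1v-\frac1u=\frac{u-v}{v^2}-\frac{(u-v)^2}{uv^2}.$$

Let $v_0=\max\{1,\sqrt c\}$. Substitution gives $H(v_0)=1+at_\theta$.

1) *$z\le t_\theta$, that is, $w\le H(v_0)$:* Take $v=v_0$ in (10). The first term on the right is nonnegative for $u\ge1$ and vanishes at $u=1$. The second is nondecreasing in $u$, and strictly increasing if $z<t_\theta$. So $u=1$, that is, $y=0$, is a minimizer, and it is the only one if $z<t_\theta$.

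2) *$z>t_\theta$, that is, $w>H(v_0)$:* Since $H$ is continuous and tends to infinity, there is $v>v_0$ with $H(v)=w$. For this $v$, the second term in (10) vanishes, and the first is positive for all $u\ge1$ other than $v$. So $y=(v-1)/a$ is the only minimizer.

It remains to write this $v$ in closed form. From $0<w-v=c/(2v^2)<1/2<v/2$ we get $2w/3<v<w$. Thus $v=\frac w3(1+2\cos\alpha)$ for some $\alpha\in(0,\pi/3)$. By the triple-angle formula,

$$c=2v^2(w-v)=\frac{4w^3}{27}(1+2\cos\alpha)^2(1-\cos\alpha)=\frac{4w^3}{27}(1-\cos3\alpha).$$

Hence $\phi$ is defined and equals $\pi-3\alpha$, and $(v-1)/a$ is the number (8). ∎
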